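\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{hyperref}

\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\wto}{\rightharpoonup}

\newtheorem{mtheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Paracontractions without local compactness]{Random iterations of paracontractions without local compactness and applications to feasibility problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matias and Machado proved that, on a proper metric space, paracontractions with a common fixed point can be iterated along any ergodic stationary sequence, and the orbits converge almost surely. We extend this theorem, with weak convergence, to products of a proper space and a Hilbert space. The main hypothesis is a rigidity condition that is void on proper spaces. On a Hilbert space, the result covers all families of affine paracontractions and of odd nonexpansive ones, with no countability or mixing assumption. For classes of nonexpansive paracontractions with natural invariance properties, we prove that rigidity is also necessary, and that it is equivalent to an inequality of Br\'ezis and Browder. We apply the results to randomized projection and proximal point algorithms.
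\end{abstract}

\maketitle

\section{Introduction}

Many problems ask for a point that satisfies infinitely many convex constraints $C_i$, $i\in I$. An integral equation of the first kind, for instance, imposes on the unknown function one linear constraint for each value of the free variable. A natural method is to project the current guess onto a randomly selected constraint. More generally, given maps $f_i\colon M\to M$ and random indices $\xi_n$, one looks for a common fixed point by means of the iteration
\begin{equation}\label{eq:it}
X_{n+1}=f_{\xi_n}(X_n),\qquad X_0=x_0 .
\end{equation}

For independent and identically distributed (i.i.d.) indices, Hermer, Luke and Sturm \cite{HLS} obtained almost sure convergence for paracontractions of a compact space or of $\R^k$, and almost sure weak convergence for uniformly averaged maps of a separable Hilbert space. Combettes and Madariaga \cite{CM} have since developed a general Hilbert space framework, based on conditional expectations given the past. Matias and Machado \cite[Theorem 1]{MM} replaced independence by stationarity and ergodicity. Their theorem requires $M$ to be \emph{proper}, meaning that closed bounded sets are compact. This excludes every infinite-dimensional normed space.

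In infinite dimension there are also results for prescribed orders. Amemiya and Ando \cite{AA} proved weak convergence for finitely many orthogonal projections taken in any order. For finite families, see also \cite{DR} on nonlinear maps and \cite{MCB} on almost every order. Eskandari and Moslehian \cite{EM} allow countably many orthogonal projections, provided that all but finitely many recur with bounded gaps. Borodin and Kopeck\'a \cite{BK} treat infinite families of convex sets, selected according to their distance from the current point. None of these results covers an infinite family sampled along a general stationary sequence.

The purpose of this paper is to remove properness from the theorem of \cite{MM} while keeping its assumptions on the noise. Theorem \ref{th:main} gives almost sure weak convergence of the whole orbit, simultaneously for all initial points, and contains \cite[Theorem 1]{MM}. Its main hypothesis says that, away from compact sets, two orbits can approach each other only by also approaching a solution. To our knowledge, the result is new even for orthogonal projections onto subspaces. In that case it is an Amemiya--Ando theorem for arbitrary, possibly uncountable, families.

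Some hypothesis is needed. The Hilbert space theorem of \cite{HLS} fails for half-spaces selected by a geometrically ergodic Markov chain (Example \ref{ex:half}). Theorem \ref{th:char} shows that ours is the exact hypothesis for classes of maps that do not depend on a choice of coordinates or scale. Theorem \ref{th:doeblin} shows that it can be exchanged for a Doeblin condition on the noise, and thereby extends the Hilbert space theorem of \cite{HLS} as well.

We now comment on the proof of Theorem \ref{th:main}. The argument of \cite{MM} uses invariant measures to find one cluster point of the orbit that is a solution. This suffices, since the distance to a solution never increases. A weak cluster point gives no such information, and time averages do not detect excursions that take place on a sparse set of times. We therefore start a new orbit at every time and drive all these orbits by the same noise. After restriction to an event of positive probability, orbits with distant starting times become almost orthogonal, and rigidity keeps them apart forever. Hence only boundedly many of them make a given excursion \emph{at the same time}. By stationarity, this bounds the expected number of excursions of \emph{one orbit over all times}. The last step is an instance of the mass-transport principle, see \cite{BLPS}.

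\subsection*{Organization of the paper}
The results are stated in Section \ref{sc:main} and applied to convex sets and monotone operators in Section \ref{sc:app}. Section \ref{sc:proofs} contains the preliminaries and the proofs.

\section{Main results}\label{sc:main}

\subsection{Stochastic feasibility problem}
Let $N$ be a proper metric space and $H$ a separable real Hilbert space. Either may be a single point. We give $N\times H$ the metric
\[
d\big((u,v),(u',v')\big)^2=d_N(u,u')^2+\norm{v-v'}^2 .
\]
The \emph{weak topology} is the product of the metric topology of $N$ and the weak topology of $H$, and $\wto$ denotes convergence in it. Throughout, $M$ is a weakly closed subset of $N\times H$, and $B[y,s]$ denotes a closed ball of $M$.

A continuous map $f\colon M\to M$ is a \emph{paracontraction} if $d(f(x),p)<d(x,p)$ whenever $f(p)=p$ and $f(x)\ne x$. Let $(I,\mathscr I,\nu)$ be a probability space and $\{f_i\}_{i\in I}$ a family of paracontractions. For all families in this paper, $(i,x)\mapsto f_i(x)$ is assumed measurable. We suppose that the solution set
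\[
C=\{x\in M\colon f_i(x)=x\text{ for $\nu$-almost every }i\}
\]
is non-empty, and we fix $c\in C$. Since $C$ is separable, we may delete a null set from $I$ so that every $f_i$ fixes every point of $C$. The noise $(\xi_n)_{n\geq0}$ is an ergodic stationary sequence with marginal law $\nu$.

If $g$ is a finite composition of maps of the family, its \emph{loss} at $x$ is
\[
\Delta_g(x)=d(x,c)^2-d(g(x),c)^2\geq0 .
\]
We consider two conditions. The first is modelled on condition (W) of \cite{AA}. We call the second \emph{rigidity}.

\begin{itemize}
\item[(W)] For each $i$, if $z_k\wto z$ and $\Delta_{f_i}(z_k)\to0$, then $f_i(z)=z$ and $f_i(z_k)\wto z$.
\item[(R)] Let $(x_k)$ and $(y_k)$ be bounded sequences, neither of which has a $d$-convergent subsequence. If $g_k$ are finite compositions of maps of the family and $\Delta_{g_k}(x_k)+\Delta_{g_k}(y_k)\to0$, then
\[
\liminf_{k\to\infty}\big[d(g_k(x_k),g_k(y_k))-d(x_k,y_k)\big]\geq0 .
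\]
\end{itemize}

\begin{mtheorem}\label{th:main}
Assume {\rm(W)} and {\rm(R)}. Then, with probability one, for every $x_0\in M$ the sequence \eqref{eq:it} converges weakly to a point of $C$.
\end{mtheorem}

Rigidity is usually checked through an inequality for single maps.
\begin{itemize}
\item[(B)] There is $K\geq0$ such that, for all $i$, $x$ and $y$,
\[
d(x,y)^2-d(f_i(x),f_i(y))^2\le K\big(\Delta_{f_i}(x)+\Delta_{f_i}(y)\big).
\]
\end{itemize}
For one map of a Hilbert space, the parallelogram law turns this into the inequality used by Br\'ezis and Browder \cite{BB} for the norm convergence of nonlinear ergodic averages. Recall also that $f\colon H\to H$ is \emph{averaged} if, for some $\kappa>0$ and all $x,y$,
\[
\norm{f(x)-f(y)}^2+\kappa\norm{(x-f(x))-(y-f(y))}^2\le\norm{x-y}^2 .
\]
A family is \emph{uniformly averaged} if one $\kappa$ serves for all its members.

\begin{proposition}\label{pr:crit}
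\leavevmode
\begin{enumerate}
\item[(a)] If $\dim H<\infty$, then {\rm(W)} and {\rm(R)} always hold.
\item[(b)] {\rm(B)} implies {\rm(R)}. It is enough that {\rm(B)} hold on each ball $B[c,R]$, with $K$ depending on $R$.
\item[(c)] If $M=H$ and the maps are nonexpansive, then {\rm(R)} implies {\rm(W)}.
\item[(d)] If $M=H$ and the maps are averaged, then {\rm(W)} holds.
\item[(e)] If $M=H$ and the maps are nonexpansive and odd about $c$, that is, $f_i(c+x)+f_i(c-x)=2c$, then {\rm(B)} holds with $K=2$.
\end{enumerate}
\end{proposition}

By (a), the case $H=\{0\}$ of Theorem \ref{th:main} is \cite[Theorem 1]{MM}, with an exceptional set that is now independent of $x_0$. An affine paracontraction fixing $c$ is nonexpansive and odd about $c$. Thus Theorem \ref{th:main} applies to \emph{every} family of affine paracontractions of $H$ with $C\neq\emptyset$.

\begin{remark}
Weak convergence cannot be replaced by norm convergence. The weighted shift $e_k\mapsto(1-2^{-k})e_{k+1}$, $k\geq1$, is a linear paracontraction of $\ell^2$, and the orbit of $e_1$ has no norm limit.
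\end{remark}

\subsection{The role of rigidity}
Let $M=H$ be infinite-dimensional and let $c=0$. Given a map $f$, a linear isometry $V\colon H\to H$ (not necessarily onto) and $t>0$, put
\[
f^{V,t}(x)=x-VV^*x+t\,Vf(t^{-1}V^*x).
\]
This map acts as a rescaled copy of $f$ on the range of $V$ and leaves the orthogonal component unchanged. We call a class $\cS$ of nonexpansive paracontractions fixing $0$ \emph{geometric} if
\begin{itemize}
\item it contains $\Id$ and the orthogonal projections onto closed hyperplanes through $0$;
\item it is closed under composition and under all the operations $f\mapsto f^{V,t}$.
\end{itemize}

\begin{mtheorem}\label{th:char}
For a geometric class $\cS$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every family in $\cS$, every ergodic stationary noise and every $x_0$, the sequence \eqref{eq:it} converges weakly almost surely.
\item[(ii)] The same holds whenever the noise is a stationary, uniformly ergodic Markov chain on a countable set.
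\item[(iii)] $\cS$ satisfies {\rm(R)}.
\item[(iv)] $\cS$ satisfies {\rm(B)}.
\end{enumerate}
\end{mtheorem}

The linear paracontractions and the odd nonexpansive paracontractions form geometric classes satisfying (B). The averaged maps fixing $0$ form a geometric class that does not. Indeed, for a unit vector $e$, the projection onto $\{\inner{\cdot}{e}\geq0\}$ violates (B) at $x=-\varepsilon e$, $y=e$ as $\varepsilon\downarrow0$.

Theorem \ref{th:char} concerns classes. For a particular family and a particular noise, convergence may hold without (R). We say that $(\xi_n)$ has the \emph{Doeblin property with gap} $L\geq0$ if there is $\eta>0$ such that, for every $n$ and every event $E\in\sigma(\xi_{n+L},\xi_{n+L+1},\dots)$ of probability at least $1-\eta$,
\[
\PP(E\mid\xi_0,\dots,\xi_{n-1})\geq\eta\quad\text{almost surely}.
\]
I.i.d.\ sequences and irreducible finite Markov chains have this property with gap $0$. All $\varphi$-mixing sequences, and in particular uniformly ergodic chains, have it with some gap.

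\begin{mtheorem}\label{th:doeblin}
Let $M$ be as in Theorem \ref{th:main}. Assume {\rm(W)} and the Doeblin property with gap $L$. If $L\geq1$, assume also that $d(f_i(x),x)^2\le K\Delta_{f_i}(x)$ for some $K$ and all $i,x$. Then, for every $x_0$, the sequence \eqref{eq:it} almost surely converges weakly to a point of $C$.
\end{mtheorem}

Uniformly averaged families satisfy both assumptions on the maps.

\subsection{Random iterations of paracontractions}\label{ssc:rds}
As in \cite{MM}, we work with the canonical model of the noise. Let $\Omega=I^{\N}$, let $\PP$ be the law of $(\xi_n)$, and let $\mathscr F$ be the completed product $\sigma$-algebra. The shift $\theta$ preserves $\PP$ and is ergodic. Write
\[
f_\omega=f_{\omega_0},\qquad f^0_\omega=\Id,\qquad f^n_\omega=f_{\theta^{n-1}\omega}\circ\dots\circ f_\omega .
\]
Theorem \ref{th:main} will be deduced from the following statement. It says that, asymptotically, an orbit comes no closer to any point than it does to $C$.

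\begin{mtheorem}\label{th:dyn}
Assume {\rm(W)} and {\rm(R)}. For $\PP$-almost every $\omega$,
\begin{equation}\label{eq:key}
\liminf_{n\to\infty}d(f^n_\omega(x),y)\ \geq\ \inf_{n\geq0}d(f^n_\omega(x),C)\qquad\text{for all }x,y\in M .
\end{equation}
\end{mtheorem}

\section{Applications}\label{sc:app}

We extend the two algorithms of \cite[Section 3]{MM} from $\R^k$ to $H$. Fix $\alpha\in(0,2)$ and an ergodic stationary noise $(\xi_n)$ with marginal law $\nu$.

\subsection{Convex feasibility problem}\label{ssc:convex}
Let $C_i\subset H$ be non-empty closed convex sets, with projections $P_{C_i}$. Let $C^*$ be the set of points that lie in $C_i$ for $\nu$-almost every $i$. Consider
\begin{equation}\label{eq:proj}
X_{n+1}=X_n+\alpha\big(P_{C_{\xi_n}}(X_n)-X_n\big).
\end{equation}

\begin{mtheorem}\label{th:proj}
Let $c\in C^*$. Suppose that the noise has the Doeblin property, or that there is $\sigma>0$ such that, for all $i$,
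\begin{equation}\label{eq:qs}
c-\sigma(z-c)\in C_i\qquad\text{whenever }z\in C_i\cap B[c,1].
\end{equation}
Then, for every $x_0$, the sequence \eqref{eq:proj} almost surely converges weakly to a point of $C^*$. If the $C_i$ are affine subspaces, then \eqref{eq:qs} holds after deleting a null set of indices, and the limit is $P_{C^*}(x_0)$.
\end{mtheorem}

Condition \eqref{eq:qs} is a local form of the uniform quasi-symmetry of \cite{BK}. It holds for sets symmetric about $c$. It also holds when each $C_i$ contains a ball of fixed radius about $c$ relative to its own affine hull.

The two alternative hypotheses cannot both be dropped. To show this, we use the following Markov chains. Take finite words $w_0,w_1,\dots$, whose letters are maps, with $|w_0|=1$. Take probabilities $q_k>0$ with $\sum_kq_k|w_k|<\infty$. The \emph{word chain} has states $(k,l)$, $1\le l\le|w_k|$, and at $(k,l)$ it applies the $l$-th letter of $w_k$. It moves from $(k,l)$ to $(k,l+1)$ inside a word, and from the end of a word to $(k',1)$ with probability $q_{k'}$. This chain is irreducible and aperiodic, and has a stationary law with $\nu(k,l)$ proportional to $q_k$. So it defines an ergodic stationary noise. With positive probability it starts at the first letter of a word. Conditionally on this event, it reads i.i.d.\ words with law $(q_k)$.

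\begin{example}\label{ex:half}
Given orthonormal vectors $a,b$ and $m\geq2$, put $\phi=\pi/(2m)$ and consider the half-spaces
\[
D_l=\{z\colon\inner{z}{-\sin(l\phi)\,a+\cos(l\phi)\,b}\geq0\},\qquad l=1,\dots,m .
\]
Write $a_l=\cos(l\phi)\,a+\sin(l\phi)\,b$. For $s>0$, the projection onto $D_l$ sends $sa_{l-1}$ to $s\cos(\phi)\,a_l$. It fixes $sb$ and every vector orthogonal to $a$ and $b$. In particular, the $m$ successive projections send $sa$ to $s\cos^m(\phi)\,b$.

Let $v,e_1,e_2,\dots$ be orthonormal. For $k\geq1$, let $w_k$ consist of these projections for $(a,b)=(e_k,v)$, followed by those for $(a,b)=(v,e_{k+1})$, both with $m=2k^2$. Let $w_0$ be the projection onto $\{\inner{\cdot}{v}\geq0\}$. Take $q_k$ proportional to $2^{-k^3}$. The return time of the word chain to $(0,1)$ has an exponential moment, so the chain is geometrically ergodic.

The word $w_k$ fixes $se_j$ for $j\ne k$. For $k\geq1$ it moves $se_k$ through $s\kappa_kv$ to $s\kappa_k^2e_{k+1}$, where $\kappa_k\geq1-\pi^2/(16k^2)$. Start from $x_0=e_1$ at the beginning of a word. Almost surely every word occurs infinitely often. Hence $\inner{X_n}{v}=0$ infinitely often, and $\inner{X_n}{v}\geq\prod_k\kappa_k^2>0$ infinitely often. So, with positive probability, \eqref{eq:proj} with $\alpha=1$ has no weak limit, although all the half-spaces contain $0$.
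\end{example}

\subsection{Randomized proximal point algorithm}
Let $T_i$ be maximal monotone operators on $H$, let $\lambda>0$, and put $J_i=(\Id+\lambda T_i)^{-1}$. Let $Z$ be the set of points $x$ with $0\in T_i(x)$ for $\nu$-almost every $i$. Consider
\begin{equation}\label{eq:prox}
X_{n+1}=X_n+\alpha\big(J_{\xi_n}(X_n)-X_n\big).
\end{equation}

\begin{mtheorem}\label{th:prox}
Let $c\in Z$. Suppose that the noise has the Doeblin property, or that for each $R>0$ there is $K$ such that
\begin{equation}\label{eq:mon}
\inner{w-w'}{z-z'}\le K\big(\inner{w}{z-c}+\inner{w'}{z'-c}\big)
\end{equation}
for all $i$, all $z,z'\in B[c,R]$ and all $w\in T_i(z)$, $w'\in T_i(z')$. Then, for every $x_0$, the sequence \eqref{eq:prox} almost surely converges weakly to a point of $Z$.
\end{mtheorem}

If $T_i(c-x)=-T_i(c+x)$, then monotonicity applied to $(z,w)$ and $(2c-z',-w')$ gives \eqref{eq:mon} with $K=2$. This covers all linear maximal monotone operators, bounded or not, and the subdifferentials of even, proper, lower semicontinuous convex functions.

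\section{Proofs}\label{sc:proofs}

\subsection{The weak topology and measurable selections}
A closed ball of $M$ is a weakly closed subset of the product of a compact ball of $N$ and a closed ball of $H$. Hence it is compact and metrizable in the weak topology. Expanding the square in the second coordinate gives the identity behind Opial's argument \cite{Opial}:
\begin{equation}\label{eq:opial}
z_k\wto z\quad\Longrightarrow\quad d(z_k,y)^2-d(z_k,z)^2\to d(z,y)^2\quad\text{for all }y\in M.
\end{equation}

\begin{lemma}\label{lm:pack}
Let $y\in M$ and $t>\sqrt2\,s>0$. There is $k_0$ such that $B[y,s]$ contains at most $k_0$ points with mutual distances at least $t$.
\end{lemma}

\begin{proof}
Write $y=(y_N,y_H)$ and choose $\varepsilon>0$ with $t^2-\varepsilon^2>2s^2$. Cover the closed ball of radius $s$ about $y_N$ by finitely many sets of diameter at most $\varepsilon$. Suppose that $k$ of the points have their first coordinates in the same set. Their second coordinates $v_1,\dots,v_k$ satisfy
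\[
k(k-1)(t^2-\varepsilon^2)\le\sum_{j,l}\norm{v_j-v_l}^2\le2k\sum_j\norm{v_j-y_H}^2\le2k^2s^2 ,
\]
and this bounds $k$.
\end{proof}

We use the measurable projection and selection theorems in the following form \cite[Theorems III.22 and III.23]{CV}. Let $(\Omega,\mathscr F,\PP)$ be complete, let $Y$ be a complete separable metric space, and let $D\subset\Omega\times Y$ be product measurable. Then the projection of $D$ to $\Omega$ belongs to $\mathscr F$, and on this projection there is a measurable map into $Y$ whose graph lies in $D$.

\subsection{Times at which the orbits are weakly close to $C$}\label{ssc:times}
In this subsection we assume (W), but not (R). The first lemma follows an argument of \cite[Section 4.3]{MM}.

\begin{lemma}\label{lm:fix}
For almost every $\omega$, every point fixed by all the maps $f_{\theta^n\omega}$, $n\geq0$, belongs to $C$.
\end{lemma}

\begin{proof}
For $U$ in a countable base of $(M,d)$, let $A_U$ be the set of $\omega$ with $\inf_{z\in U}d(f_\omega(z),z)>0$. It is measurable, because the infimum can be taken over a countable dense subset of $U$. By ergodicity, almost every $\theta$-orbit meets every $A_U$ of positive measure. Let $z\notin C$. By continuity, the sets $A_U$ with $z\in U$ cover $\{\omega\colon f_\omega(z)\ne z\}$, so one of them has positive measure. Hence $z$ is moved by some map along each of these orbits.
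\end{proof}

Define the \emph{total loss}
\[
\ell(\omega,z)=\sum_{n\geq0}\Delta_{f_{\theta^n\omega}}(f^n_\omega(z))=\sup_{n\geq1}\Delta_{f^n_\omega}(z)\le d(z,c)^2 .
\]
It is jointly measurable. Since the tails of a convergent series tend to zero,
\begin{equation}\label{eq:tail}
\ell(\theta^n\omega,f^n_\omega(z))\downarrow0\qquad\text{for all }\omega\text{ and }z .
\end{equation}

Fix a ball $B=B[c,R]$. It is invariant under every $f_i$. Let $\rho$ be a metric for its weak topology. The losses vanish on $C$, so (W) shows that $C\cap B$ is weakly closed. Thus $B\setminus C$ is the union of the weakly compact sets
\[
F_j=\{z\in B\colon\rho(z,C\cap B)\geq1/j\},\qquad j\geq1 .
\]

\begin{lemma}\label{lm:G}
For each $\eta>0$ there is $G\in\mathscr F$ with $\PP(G)\geq1-\eta$ and the following property. If $\omega_k\in G$, $z_k\in B$, $\ell(\omega_k,z_k)\to0$ and $z_k\wto z$, then $z\in C$.
\end{lemma}

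\begin{proof}
First fix $\omega$ as in Lemma \ref{lm:fix}, and suppose that $z_k\wto z$ and $\ell(\omega,z_k)\to0$. Applying (W) repeatedly, we get $f^n_\omega(z_k)\wto z$ and $f_{\theta^n\omega}(z)=z$ for every $n$. Hence $z\in C$. By weak compactness,
\[
a_j(\omega)=\inf_{z\in F_j}\ell(\omega,z)
\]
is therefore positive almost surely, where $\inf\emptyset=\infty$. The function $a_j$ is measurable by the projection theorem. Choose $\delta_j>0$ with $\PP(a_j<\delta_j)\le\eta2^{-j}$, and let $G=\bigcap_j\{a_j\geq\delta_j\}$.

Now take sequences as in the statement. If $z\notin C$, then for some $j$ we have $z_k\in F_j$ for all large $k$. This gives $\ell(\omega_k,z_k)\geq\delta_j$, a contradiction.
\end{proof}

\subsection{Proofs of Theorems \ref{th:dyn} and \ref{th:main}}

\begin{proof}[Proof of Theorem \ref{th:dyn}]
Suppose that \eqref{eq:key} fails at $\omega$. Then there are a ball $B=B[c,R]$ of integer radius, a point $y$ in a fixed countable dense set, rationals $0<s<r$, and $x\in B$ such that
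\begin{equation}\label{eq:bad}
d(f^n_\omega(x),C)\geq r\ \text{ for all }n,\qquad f^n_\omega(x)\in B[y,s]\ \text{ for infinitely many }n .
\end{equation}
There are countably many choices of $B,y,s,r$, so we fix one. Let $A$ be the projection to $\Omega$ of the measurable set of pairs $(\omega,x)\in\Omega\times B$ satisfying \eqref{eq:bad}. We must show that $\PP(A)=0$.

Assume that $\PP(A)>0$. Select a measurable map $x\colon A\to B$ such that $(\omega,x(\omega))$ satisfies \eqref{eq:bad}, and write $Y_n(\omega)=f^n_\omega(x(\omega))$. Choose $\varepsilon>0$ with
\[
t:=\sqrt2\,r-3\varepsilon>\sqrt2\,s .
\]
Take $G$ from Lemma \ref{lm:G} with $\eta=1/2$, and put
\[
S_\delta=\{(\omega,z)\in G\times B\colon d(z,C)\geq r,\ \ell(\omega,z)\le\delta\}.
\]

\smallskip
\emph{Step 1: two uniform estimates.} There is $\delta>0$ such that
\begin{equation}\label{eq:keep}
d(f^n_\omega(z),f^n_\omega(z'))\geq d(z,z')-\varepsilon\quad\text{for all }(\omega,z),(\omega,z')\in S_\delta\text{ and }n\geq0 .
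\end{equation}
Otherwise there are $(\omega_k,z_k),(\omega_k,z_k')\in S_{1/k}$ and $n_k\geq1$ violating this inequality. A limit of a $d$-convergent subsequence of $(z_k)$ or $(z'_k)$ would lie in $C$ by Lemma \ref{lm:G}, and would also be at distance at least $r$ from $C$. So there is no such subsequence. The maps $g_k=f^{n_k}_{\omega_k}$ have loss at most $1/k$ at $z_k$ and at $z_k'$, which contradicts (R).

Next, for every $u\in M$ with $d(u,C)\geq r$ there is $\delta(u)\in(0,\delta]$ such that
\begin{equation}\label{eq:far}
d(z,u)\geq\sqrt2\,r-\varepsilon\quad\text{for all }(\omega,z)\in S_{\delta(u)} .
\end{equation}
Otherwise take $(\omega_k,z_k)\in S_{1/k}$ violating this inequality. Along a subsequence $z_k\wto p$, and $p\in C$ by Lemma \ref{lm:G}. Then \eqref{eq:opial} gives the contradiction
\[
d(z_k,u)^2=d(z_k,p)^2+d(p,u)^2+o(1)\geq2r^2+o(1).
\]

\smallskip
\emph{Step 2: a smaller event.} Almost every $\theta$-orbit visits $G$ infinitely often. By \eqref{eq:tail}, there is therefore an integer $k$ such that
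\begin{equation}\label{eq:A1}
(\theta^k\omega,Y_k(\omega))\in S_\delta
\end{equation}
on a subset of $A$ of positive measure. The set $\{u\colon d(u,C)\geq r\}$ is separable, so it contains a point $u$ such that, on a further subset of positive measure,
\begin{equation}\label{eq:A2}
d(Y_k(\omega),u)\le\varepsilon .
\end{equation}
With $u$ fixed, \eqref{eq:tail} gives an integer $h\geq1$ such that, on a still smaller subset $A'$ of positive measure,
\begin{equation}\label{eq:A3}
\ell(\theta^n\omega,Y_n(\omega))\le\delta(u)\quad\text{for all }n\geq h .
\end{equation}

\smallskip
\emph{Step 3: orbits with distant starting times stay apart.} Fix any $\omega\in\Omega$. Call $m\geq0$ a \emph{starting time} if $\theta^m\omega\in A'$. For such $m$ and for $n\geq m$, put $Z_{m,n}=Y_{n-m}(\theta^m\omega)$. These orbits are driven by the same maps:
\[
Z_{m,n+j}=f^j_{\theta^n\omega}(Z_{m,n}).
\]
Let $m$ and $m'\geq m+h$ be starting times, and let $\tau=m'+k$. By \eqref{eq:A1} and \eqref{eq:A2} at $\theta^{m'}\omega$,
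\[
(\theta^\tau\omega,Z_{m',\tau})\in S_\delta,\qquad d(Z_{m',\tau},u)\le\varepsilon .
\]
In particular $\theta^\tau\omega\in G$. Since $\tau-m\geq h$, relations \eqref{eq:bad} and \eqref{eq:A3} at $\theta^m\omega$ give
\[
(\theta^\tau\omega,Z_{m,\tau})\in S_{\delta(u)}\subset S_\delta .
\]
By \eqref{eq:far}, $d(Z_{m,\tau},Z_{m',\tau})\geq\sqrt2\,r-2\varepsilon$. By \eqref{eq:keep}, we conclude that
\begin{equation}\label{eq:sep}
d(Z_{m,n},Z_{m',n})\geq t\qquad\text{for all }n\geq m'+k .
\end{equation}

\smallskip
\emph{Step 4: counting.} Fix $n$, and count the starting times $m\le n$ with $Z_{m,n}\in B[y,s]$. At most $k$ of them exceed $n-k$. By \eqref{eq:sep} and Lemma \ref{lm:pack}, each residue class modulo $h$ contains at most $k_0$ of the others. In terms of the sets $E_j=\{\omega\in A'\colon Y_j(\omega)\in B[y,s]\}$, this says that
\[
\sum_{m=0}^n\mathbf 1_{E_{n-m}}(\theta^m\omega)\le k+hk_0\qquad\text{for all }\omega\text{ and }n.
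\]
We integrate, use the invariance of $\PP$, and let $n\to\infty$ to obtain
\[
\sum_{j\geq0}\PP(E_j)\le k+hk_0 .
\]
By the Borel--Cantelli lemma, almost every point belongs to only finitely many $E_j$. But by \eqref{eq:bad} every point of $A'$ belongs to infinitely many, and $\PP(A')>0$. This contradiction proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
For each ball about $c$ of integer radius, take a set $G$ from Lemma \ref{lm:G} with $\eta=1/2$. Almost every $\omega$ satisfies \eqref{eq:key} and visits each of these sets infinitely often. Fix such an $\omega$ and any $x\in M$, and write $x_n=f^n_\omega(x)$. By \eqref{eq:tail} and Lemma \ref{lm:G}, the sequence $(x_n)$ has a weak cluster point $p\in C$.

For each $q\in C$ the sequence $d(x_n,q)$ is non-increasing. By \eqref{eq:opial}, its limit is at least $r:=\lim_nd(x_n,p)$. Hence $d(x_n,C)\geq r$ for all $n$. If $x_{n_j}\wto y$, then \eqref{eq:key} and \eqref{eq:opial} give
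\[
r^2\le\lim_jd(x_{n_j},y)^2=r^2-d(y,p)^2 .
\]
So $p$ is the only weak cluster point of the bounded sequence $(x_n)$, and $x_n\wto p$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:crit}}
(a) The two topologies coincide. In (W), continuity gives $\Delta_{f_i}(z)=0$, so $f_i(z)=z$ and $f_i(z_k)\to z$. Condition (R) is void, since bounded sequences have convergent subsequences.

(b) Balls about $c$ are invariant, and both sides of (B) telescope along a composition. So (B) holds for all compositions with the same $K$, and this gives (R).

In the remaining parts we take $c=0$ and write $f=f_i$.

(c) Let $z_k\wto z$ and $\Delta_f(z_k)\to0$. It suffices to prove the conclusion of (W) along subsequences for which $f(z_k)\wto w$, $\norm{z_k-z}\to a$ and $\norm{f(z_k)-w}\to b$, for some $w,a,b$. Nonexpansiveness and \eqref{eq:opial} give
\[
b^2+\norm{w-f(z)}^2\le a^2 .
\]
We claim that $b\geq a$. We may assume $a>0$, so that $(z_k)$ has no norm convergent subsequence. If $l(k)\to\infty$ fast enough, then \eqref{eq:opial} gives $\norm{z_k-z_{l(k)}}^2\to2a^2$ and $\norm{f(z_k)-f(z_{l(k)})}^2\to2b^2$. The claim now follows from (R) with $g_k=f$. Consequently $a=b$ and $w=f(z)$. Finally,
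\[
0=\lim_k\Delta_f(z_k)=(a^2+\norm z^2)-(b^2+\norm{f(z)}^2)=\Delta_f(z),
\]
so $f(z)=z$.

(d) If $z_k\wto z$ and $\Delta_f(z_k)\to0$, then $\norm{z_k-f(z_k)}\to0$. Hence $f(z_k)\wto z$ and $\norm{z_k-f(z)}\le\norm{z_k-z}+o(1)$. By \eqref{eq:opial}, $f(z)=z$.

(e) We have $\norm{f(x)+f(y)}=\norm{f(x)-f(-y)}\le\norm{x+y}$. The parallelogram law turns this into (B) with $K=2$. \qed

\subsection{Proof of Theorem \ref{th:char}}
Proposition \ref{pr:crit} and Theorem \ref{th:main} give (iv)$\Rightarrow$(iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is clear. We assume that $\cS$ does not satisfy (B) and show that (ii) fails.

For a closed subspace $E\subset H$, let $\cS_E$ be the set of maps in $\cS$ that send $E$ into itself and fix every vector of $E^\perp$. It is closed under composition. It contains $f^{V,t}$ whenever $f\in\cS$ and $V(H)\subset E$.

We use the familiar device of turning a vector by many projections, as in \cite{KP}. Let $a,b$ be unit vectors in a plane contained in $E$, forming an angle $\phi\le\pi$. Let $a=a_0,a_1,\dots,a_m=b$ be unit vectors dividing this angle equally. Project successively onto the hyperplanes whose normals lie in the plane and are orthogonal to $a_1,\dots,a_m$. This gives a linear map $\Pi\in\cS_E$ with
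\begin{equation}\label{eq:turn}
\Pi a=\cos^m(\phi/m)\,b .
\end{equation}
The factor tends to $1$ as $m\to\infty$.

The next lemma amplifies a failure of (B) until two orthogonal vectors almost merge, with almost no loss.

\begin{lemma}\label{lm:merge}
Let $a,b,v$ be orthonormal vectors in an infinite-dimensional closed subspace $E$, and let $\varepsilon>0$. There is $g\in\cS_E$ with $\norm{g(a)-v}\le\varepsilon$ and $\norm{g(b)-v}\le\varepsilon$.
\end{lemma}

\begin{proof}
For $f\in\cS$ and $x,y\in H$, put
\[
\beta=\Delta_f(x)+\Delta_f(y),\qquad\gamma=\inner{f(x)}{f(y)}-\inner xy .
\]
The left side of (B) equals $\beta+2\gamma$. Fix $\eta\in(0,1)$. Since (B) fails for $K=1+2/\eta$, we can choose $f,x,y$ with $0\le\beta<\eta\gamma$. Define $t>0$ by $t^2(\norm x^2+\norm y^2)=\eta$. Writing $\Gamma$ for the Gram matrix of a pair of vectors, we have $t^2\Gamma(x,y)\le\eta\,\Id$.

Set $a_0=a$ and $b_0=b$. Suppose that $a_j,b_j\in E$ are defined and that $\Gamma(a_j,b_j)\geq\eta\,\Id$. Then $\Gamma(a_j,b_j)-t^2\Gamma(x,y)$ is positive semidefinite, so it is the Gram matrix of some $u,u'\in\R^2$. The pair $(tx,u),(ty,u')$ in $H\oplus\R^2$ has the same Gram matrix as $a_j,b_j$. Hence there is a surjective linear isometry $U\colon H\oplus\R^2\to E$ carrying the first pair to the second. Let $V$ be the restriction of $U$ to $H$, and define
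\[
a_{j+1}=f^{V,t}(a_j)=U(tf(x),u),\qquad b_{j+1}=f^{V,t}(b_j)=U(tf(y),u').
\]
Each step raises the inner product by $t^2\gamma$ and lowers each squared norm by an amount in $[0,t^2\beta]$. Therefore
\[
\inner{a_j}{b_j}=jt^2\gamma\le1,\qquad 1\geq\norm{a_j}^2,\norm{b_j}^2\geq1-jt^2\beta\geq1-\eta .
\]
Since $\gamma>0$, the construction stops at some $J$, and the least eigenvalue of $\Gamma(a_J,b_J)$ is less than $\eta$. This eigenvalue is at least $1-\eta-\inner{a_J}{b_J}$. So $\inner{a_J}{b_J}>1-2\eta$ and $\norm{a_J-b_J}^2<4\eta$.

By \eqref{eq:turn}, there is $\Pi\in\cS_E$ with $\norm{\Pi a_J-v}\le2\eta$. Then $\norm{\Pi b_J-v}\le2\eta+2\sqrt\eta$. For small $\eta$, the $J$ maps used above followed by $\Pi$ give the required $g$.
\end{proof}

Choose orthonormal vectors $v,e_1,e_2,\dots$ whose orthogonal complement $E_0$ is infinite-dimensional. For $k\geq1$, put $E_k=E_0\oplus\operatorname{span}\{v,e_k,e_{k+1}\}$ and $\varepsilon_k=2^{-k}/100$. By Lemma \ref{lm:merge} and \eqref{eq:turn}, there are $g_k,h_k\in\cS_{E_k}$ with
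\[
\norm{g_k(e_k)-v},\ \norm{g_k(e_{k+1})-v},\ \norm{h_k(v)-e_{k+1}}\ \le\ \varepsilon_k .
\]
Both maps fix $e_j$ for $j\notin\{k,k+1\}$. Consider the word chain of Section \ref{ssc:convex} with $w_0=(\Id)$, $w_k=(g_k,h_k)$ for $k\geq1$, and $q_k=2^{-k-1}$. From any state, it is at $(0,1)$ two steps later with probability at least $1/4$. So it is uniformly ergodic. We condition on the event that it starts at the first letter of a word, and we take $x_0=e_1$.

Define a comparison sequence $(Y_n)$ with $Y_0=e_1$ as follows. Suppose that it is at $e_j$ when the word $w_k$ begins. If $k\geq1$ and $j\in\{k,k+1\}$, it moves to $v$ and then to $e_{k+1}$. Otherwise it stays at $e_j$ during the word. Almost surely, $(Y_n)$ reaches every $e_j$ and equals $v$ infinitely often.

The word $w_k$ moves $(Y_n)$ once from $e_k$, and some number $N_k$ of times from $e_{k+1}$. Here $N_k$ counts the occurrences of $w_k$ between the first arrival at $e_{k+1}$ and the next occurrence of $w_{k+1}$. So its mean is $q_k/q_{k+1}=2$. The maps are nonexpansive, so the one-step errors add up to give
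\[
\sup_n\norm{X_n-Y_n}\le\sum_{k\geq1}2\varepsilon_k(1+N_k).
\]
The right side has mean $6/100$, so it is at most $1/3$ with positive probability. On that event, almost surely, $\inner{X_n}{v}\geq2/3$ infinitely often and $\inner{X_n}{v}\le1/3$ infinitely often. Thus (ii) fails. \qed

\subsection{Proof of Theorem \ref{th:doeblin}}
Take a ball $B$ about $c$ containing $x_0$, and the sets $F_j$ of Section \ref{ssc:times}. Take $G$ from Lemma \ref{lm:G}, with the constant $\eta$ of the Doeblin property. After removing a null set, we may assume that $G$ belongs to the product $\sigma$-algebra. The losses along an orbit are summable, so the assumptions give $d(X_{n+L},X_n)\to0$.

Fix $j$ and put
\[
A_n=\{X_n\in F_j\},\qquad D_n=A_n\cap\theta^{-(n+L)}(G).
\]
No $\omega$ belongs to infinitely many $D_n$. Otherwise, along a subsequence of these times, $X_n$ and $X_{n+L}$ would converge weakly to a point of $F_j$. By \eqref{eq:tail} and Lemma \ref{lm:G}, that point would lie in $C$, which is impossible.

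The event $A_n$ depends only on $\xi_0,\dots,\xi_{n-1}$. So, for $n\geq m$, the Doeblin property gives
\[
\PP\Big(\bigcup_{l\geq m}D_l\ \Big|\ \xi_0,\dots,\xi_{n-1}\Big)\geq\eta\,\mathbf 1_{A_n}.
\]
By L\'evy's zero--one law, the left side converges almost surely to the indicator of $\bigcup_{l\geq m}D_l$ as $n\to\infty$. Hence almost every point of $\limsup A_n$ belongs to $\limsup D_n=\emptyset$. Since $j$ is arbitrary, almost surely all weak cluster points of $(X_n)$ lie in $C$.

If $p$ and $q$ are two of them, then $d(X_n,q)^2-d(X_n,p)^2$ converges. By \eqref{eq:opial}, its limit equals both $d(p,q)^2$ and $-d(p,q)^2$. So $p=q$. \qed

\subsection{Proofs of Theorems \ref{th:proj} and \ref{th:prox}}
As in \cite{MM}, we treat monotone operators first and obtain convex sets through their normal cones. We take $c=0$, and we delete the null set of indices for which $0\notin T_i(0)$, respectively $0\notin C_i$.

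\begin{proof}[Proof of Theorem \ref{th:prox}]
Let $f_i=\Id+\alpha(J_i-\Id)$. Its fixed points are the zeros of $T_i$, so $C=Z$. For $x,y\in H$, put $a=x-J_i(x)\in\lambda T_i(J_i(x))$ and $b=y-J_i(y)\in\lambda T_i(J_i(y))$. Expanding the squares gives
\begin{align*}
\norm{x-y}^2-\norm{f_i(x)-f_i(y)}^2&=2\alpha\inner{a-b}{J_i(x)-J_i(y)}+\alpha(2-\alpha)\norm{a-b}^2,\\
\Delta_{f_i}(x)&=2\alpha\inner{a}{J_i(x)}+\alpha(2-\alpha)\norm a^2 .
\end{align*}
By monotonicity, all terms on the right are non-negative. So the family is uniformly averaged, with $\kappa=(2-\alpha)/\alpha$. It consists of paracontractions, and it satisfies (W) by Proposition \ref{pr:crit}(d). Under the Doeblin property, Theorem \ref{th:doeblin} applies.

Now assume \eqref{eq:mon}. The map $J_i$ is nonexpansive and fixes $0$, so it preserves $B[0,R]$. Since $\norm{a-b}^2\le2\norm a^2+2\norm b^2$, the two identities give (B) on this ball, with constant $\max\{K,2\}$. Proposition \ref{pr:crit}(b) and Theorem \ref{th:main} complete the proof.
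\end{proof}

\begin{proof}[Proof of Theorem \ref{th:proj}]
Let $T_i$ be the normal cone operator of $C_i$. Then $J_i=P_{C_i}$ and $Z=C^*$. For the convergence statement, it suffices to derive \eqref{eq:mon} from \eqref{eq:qs}. Let $R\geq1$, $z,z'\in C_i\cap B[0,R]$, $w\in T_i(z)$ and $w'\in T_i(z')$. By convexity $z'/R\in C_i$, and so $-\sigma z'/R\in C_i$. Hence $\inner{w}{-\sigma z'/R-z}\le0$, that is,
\[
-\inner{w}{z'}\le(R/\sigma)\inner wz .
\]
Adding the symmetric inequality gives \eqref{eq:mon} with $K=1+R/\sigma$.

If the $C_i$ are subspaces, then \eqref{eq:qs} is immediate and every increment $X_{n+1}-X_n$ is orthogonal to $C^*$. The weak limit $p\in C^*$ therefore satisfies $p-x_0\perp C^*$, which means that $p=P_{C^*}(x_0)$.
\end{proof}

\end{document}
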